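\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\boldsymbol{1}_{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Test}{T_{\mathrm{est}}}
\newcommand{\Thit}{T_{\mathrm{hit}}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Uniform Risk Bounds and Scenario Optimization\\ with Dependent Data:\\ A Reduction to Single Events}
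\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper reduces uniform risk bounds for arbitrary dependent sequences to bounds for a single event. Suppose that, whatever the past, $T$ observations estimate the probability of any one event to within $\epsilon$. Then $O(T(d\log\frac1\epsilon+\log\frac1\delta))$ observations give accuracy $O(\epsilon)$ with confidence $1-\delta$, uniformly over any class of VC-dimension $d$. For zero-error learning, it is enough that each event of probability above $\epsilon$ be likely to occur once in $T$ steps. Both conditions are also necessary for guarantees that hold whatever the past. We then answer an open question on convex random programs with dependent scenarios. Along any Markov chain, $O(T(d+\log\frac1\delta))$ scenarios suffice in dimension $d$ if the horizon is slightly randomized, and this is optimal. For $\beta$-mixing scenarios, the Campi--Garatti bound holds asymptotically in all dimensions as soon as it does in dimension one. Finally, we characterize the stationary ergodic Markov chains that admit a guarantee based on the dimension alone; all the others fail already in the plane.
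\end{abstract}

\section{Introduction}
\label{sec:intro}

Most guarantees of learning theory are proved for independent observations, whereas data in signal processing and control are usually recorded along a trajectory. \citet{Lauer23} set the goal of uniform risk bounds for such data that involve only classical capacity measures, with neither mixing coefficients nor sequential complexities. He also left open the extension to dependent scenarios of the bounds known for convex random programs.

The bounds stated in that paper put no restriction on the dependence, and they cannot hold in this generality. If all observations are copies of a single draw, a classifier of risk $1/2$ has zero empirical risk with probability $1/2$, for every sample size. The faulty step is the symmetrization: each difference between a training loss and a ghost loss is symmetric, but their joint law is not invariant under independent changes of sign.

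Some condition is therefore needed. At the very least, the desired bound must hold for a class with one element. We show that, for guarantees that hold whatever the past, nothing more is required. We then determine how far this principle extends to convex programs, whose VC-dimension can be infinite.

\paragraph{Related work}
The usual approach cuts a $\beta$-mixing sequence into nearly independent blocks \citep{Yu94,Doukhan95,Mohri09}; see \citet{Deb24} for recent refinements and \citet{Alpha26} for strong mixing. For Markov chains, whose study in this context goes back to \citet{Aldous95}, VC-type bounds rest on a mixing rate or on a given regeneration structure \citep{Gamarnik03,Adamczak08,Bertail19}. Other results assume Dobrushin's condition \citep{Dagan19,Dob26}. Ergodicity alone yields uniform convergence over VC classes, but no rate \citep{Adams10}.

Among the methods that avoid mixing, that of \citet{Rakhlin15} uses sequential complexities, which give no guarantee even for thresholds on the line. \citet{Haghtalab21} recover the VC-dimension when every observation has a bounded conditional density. We borrow their decomposition into a finite net and a remainder made of small sets, but assume no density. The block small-ball condition of \citet{Simchowitz18} is the closest relative of our hitting condition. It was developed for linear models, and its nonlinear counterpart in \citet{Ziemann22} uses covers in the supremum norm over the whole space, together with mixing.

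For convex programs with independent scenarios, the exact binomial bound is due to \citet{Campi08}, after \citet{Calafiore05}. Programs of finite VC-dimension are treated by \citet{Alamo09}. One can apply these results to a mixing sequence by keeping only well-separated scenarios, which multiplies the sample complexity by a mixing time. We know of no earlier bound in terms of hitting times, nor of a description of the chains for which a bound exists.

\paragraph{Contribution}
We measure dependence by two times that concern one event only: the time $\Test(\epsilon)$ needed to estimate its probability, and the time $\Thit(\epsilon)$ needed to see it occur.
\begin{itemize}
\item For any sequence, stationary or not, the standard uniform bound in terms of classical covering numbers holds with $n/\Test(\epsilon)$ in place of $n\epsilon^2$ (Sect.~\ref{sec:est}).
\item For any sequence, the zero-error bound of \citet{Haussler87} and \citet{Blumer89} holds with $n/\Thit(\epsilon)$ in place of $n\epsilon$. The data need not even satisfy a law of large numbers (Sect.~\ref{sec:hit}).
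\item For any Markov chain, periodic or not, convex programs in dimension $d$ need $O(\Thit(\epsilon)(d+\log\frac1\delta))$ scenarios at a randomized horizon, while $\Thit(\epsilon)$ are necessary for every chain (Sect.~\ref{sec:markov}).
\item For $\beta$-mixing scenarios, a binomial tail bound holds with asymptotically no loss due to the mixing rate (Sect.~\ref{sec:beta}).
\item A stationary ergodic Markov chain admits guarantees for all convex programs if and only if one of its two-point laws is not singular with respect to the product of the marginals (Sect.~\ref{sec:fail}).
\end{itemize}

These results have limits. The two times are worst cases over the past and must be bounded from knowledge of the process. The converse statements of Sect.~\ref{sec:est} and~\ref{sec:hit} concern guarantees that are also conditional on the past, and they lose a constant factor in $\epsilon$, which is large in Sect.~\ref{sec:est}.

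\section{Preliminaries}

\subsection{Learning framework}

Let $(Z_i)_{i\geq1}$ be adapted to a filtration $(\A_i)_{i\geq0}$, with values in a standard Borel space $\Z$. Each model $f\in\F$ has a loss function $\ell_f:\Z\to[0,1]$, and $\Lc=\{\ell_f:f\in\F\}$. Function classes are taken countable to avoid measurability issues. Given deterministic target distributions $\mu_i$, the risk and the empirical risk are
$$
L_n(f)=\frac1n\sum_{i=1}^n\mu_i(\ell_f),\qquad \hat L_n(f)=\frac1n\sum_{i=1}^n\ell_f(Z_i),
$$
where $\mu(g)=\int g\,d\mu$. Taking for $\mu_i$ the law of $Z_i$ gives the risk of \citet{Lauer23}. When all $\mu_i$ equal some $\mu$, we say that the target is \emph{fixed} and write $L(f)$. A fixed target need not be the law of any $Z_i$. We set
$$
S_{t,u}(g)=\sum_{i=t+1}^{u}\big(g(Z_i)-\mu_i(g)\big).
$$

\begin{definition}[Estimation time]
For $\epsilon\in(0,1)$, $\Test(\epsilon)$ is the smallest integer $T\geq1/\epsilon$ such that, for all $t\geq0$, $s\leq T$ and measurable $A\subset\Z$, almost surely,
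\begin{equation}\label{eq:est}
\E\big[\,|S_{t,t+s}(\I{A})|\ \big|\ \A_t\big]\leq\epsilon T.
\end{equation}
\end{definition}

\begin{definition}[Hitting time]
For a fixed target $\mu$, $\Thit(\epsilon)$ is the smallest integer $T$ such that, for all $t\geq0$ and measurable $A$ with $\mu(A)>\epsilon$, almost surely,
\begin{equation}\label{eq:hit}
P\{Z_{t+1}\notin A,\dots,Z_{t+T}\notin A\mid\A_t\}\leq1/4.
\end{equation}
\end{definition}

For independent and identically distributed (i.i.d.) data, $\Test(\epsilon)=O(1/\epsilon^2)$ and $\Thit(\epsilon)=O(1/\epsilon)$. Condition~\eqref{eq:est} can be viewed as a weak, time-averaged form of mixing for single observations. Condition~\eqref{eq:hit} implies no mixing at all for general sequences.

We use regular conditional laws throughout. Any event can be approximated, under finitely many measures at once, within a fixed countable algebra. Hence the null sets above can be chosen independently of $A$, and $A$ may itself depend on the past. Integrating over level sets extends~\eqref{eq:est} to all functions with values in $[0,1]$.

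\begin{definition}[Covering numbers]
For a class $\G$ of real functions and $\gamma\geq0$, $\N_\infty(\gamma,\G,m)$ is the smallest $N$ such that, on any list of at most $m$ points, there are $N$ vectors that approximate every $g\in\G$ to within $\gamma$ at all points of the list.
\end{definition}

These are the classical uniform covering numbers, which the fat-shattering dimension controls \citep{Alon97}. For the zero-one loss of a class of VC-dimension $d_{VC}\geq1$, Sauer's lemma gives, for all $\gamma\geq0$ and $m\geq d_{VC}$,
\begin{equation}\label{eq:sauer}
\N_\infty(\gamma,\Lc,m)\leq(em/d_{VC})^{d_{VC}}.
\end{equation}

\subsection{Basic tools}

Like \citet{Lauer23}, we use an independent ghost sample, but we never exchange it with the training sample. It serves only to discretize the class.

Let $Z'_1,\dots,Z'_m$ be i.i.d. with law $\mu$ and independent of the data. Call $g,g'\in\G$ \emph{close} if $|g-g'|\leq2\gamma$ on this sample. Let $\D$ be the family of the \emph{disagreement sets} $\{|g-g'|>6\gamma\}$ of close pairs. Put $\chi(z_1,\dots,z_j)=1$ if some member of $\D$ contains all of $z_1,\dots,z_j$, and $0$ otherwise. Deleting an argument cannot decrease $\chi$. The next lemma (proved in App.~\ref{app:ghost}) is a form of the classical permutation argument with a large ghost sample \citep{Komlos92}.

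\begin{lemma}[Ghost sample]\label{lem:ghost}
Let $k\geq1$ and $\N\geq\N_\infty(\gamma,\G,m+k)$. There is a set $\G_0\subset\G$ of at most $\N$ functions, determined by the ghost sample, such that every $g\in\G$ is close to one of them. Moreover, for $0\leq j\leq k$ and $u>0$,
\begin{equation}\label{eq:ghost}
\E\,\mu^{\otimes j}(\chi)\leq\N^2\frac{j!}{m^j},\qquad
P\Big\{\sup_{\Delta\in\D}\mu(\Delta)>u\Big\}\leq\N^2\Big(\frac{k}{mu}\Big)^k.
\end{equation}
\end{lemma}

The second tool converts a \emph{lower} bound on hitting probabilities into an \emph{upper} bound on the law of a selected observation. It relies on the filling scheme \citep{Rost71}; stopping rules were related to the hitting times of large sets by \citet{Oliveira12} and \citet{Peres15}. The proof (App.~\ref{app:fill}) needs no Markov property.

\begin{lemma}[Selection]\label{lem:fill}
Let $W_1,\dots,W_T$ be random variables such that each set $A$ with $\mu(A)>\epsilon$ contains one of them with probability at least $3/4$. Let $\lambda\leq K\mu$ be a measure of total mass at least $K\epsilon+3/4$. Then there is a randomized stopping time $\sigma\in\{1,\dots,T,\infty\}$ such that
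$$
P\{\sigma=\infty\}\leq1/4\qquad\text{and}\qquad P\{\sigma<\infty,\ W_\sigma\in\cdot\,\}\leq\lambda.
$$
The stopping rule depends measurably on $\lambda$ and on the law of $(W_1,\dots,W_T)$.
\end{lemma}

\section{Risk bounds based on the estimation time}
\label{sec:est}

The functions of $\G_0$ do not depend on the data, so a union bound handles them. The difficulty is that a dependent sequence might spend a long time in a disagreement set chosen in hindsight. We rule this out by counting the tuples of observations that share such a set. By~\eqref{eq:est}, each new point of a tuple either behaves like a fresh draw from the target or comes from a remainder of small total mass. Lemma~\ref{lem:ghost} controls the fresh draws, and the other points can be deleted. The details are in App.~\ref{app:est}.

\begin{theorem}[Uniform risk bound for dependent data]\label{thm:est}
Let $n\geq T=\Test(\epsilon)$, $k=\lceil n/T\rceil$ and $\N=\N_\infty(\epsilon,\Lc,3k^2/\epsilon)$. Then
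$$
P\Big\{\sup_{f\in\F}|L_n(f)-\hat L_n(f)|>118\,\epsilon\Big\}\leq3\,\N^2\,4^{-k}.
$$
For a fixed target, one can take $\N=\N_\infty(\epsilon,\Lc,3k/\epsilon)$.
\end{theorem}

Inserting~\eqref{eq:sauer} gives the following, where $C$ denotes a universal constant.

\begin{corollary}\label{cor:est}
Consider the zero-one loss, a fixed target and $\epsilon\leq1/2$. If
$$
n\geq C\,\Test(\epsilon)\Big(d_{VC}\log\frac1\epsilon+\log\frac1\delta\Big),
$$
then, with probability at least $1-\delta$, $|L(f)-\hat L_n(f)|\leq118\,\epsilon$ for all $f\in\F$.
\end{corollary}

Since~\eqref{eq:est} is inherited by conditioning, these bounds also hold after any past. Conversely, suppose that after any past and for all $n\geq T\geq1/\epsilon$, each single loss $\I{A}$ is estimated with expected error at most $\epsilon$. The identity $S_{t,t+s}=S_{t,t+s+T}-S_{t+s,t+s+T}$ then gives $\Test(3\epsilon)\leq T$. So, for \emph{every} sequence, the estimation time determines the sample complexity of such guarantees, up to constants in the accuracy and the bracketed factor in Corollary~\ref{cor:est}.

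For i.i.d. data, chaining removes the factor $\log\frac1\epsilon$. This is impossible here.

\begin{example}[The logarithm is necessary]
Fix $k$, and let $\tau=\lceil2/\epsilon\rceil$, $T=\lceil2\tau/\epsilon\rceil$ and $n=kT$. Take a non-bipartite Ramanujan graph \citep{Lubotzky88} whose degree and girth are much larger than $n$, with $\mu$ uniform. At each step, jump to a uniform vertex with probability $1/\tau$, and otherwise move to a random neighbor. The first jump takes $\tau$ steps on average. Afterwards the chain is stationary, and a sum of $s$ indicators has variance at most $s$. The left-hand side of~\eqref{eq:est} is thus at most $\tau+\sqrt T\leq\epsilon T$, so $\Test(\epsilon)\leq T$.

The paths of length at most $n$ form a class of VC-dimension at most two: given three vertices on a path, any path through the outer two contains the middle one. As $\epsilon\to0$, with probability tending to one, the trajectory has a stretch of $\frac\tau4\log\frac1\epsilon$ steps without jumps or backtracking. This is a path of negligible measure, whose empirical frequency is of order $\frac\epsilon k\log\frac1\epsilon$.
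\end{example}

\section{Risk bounds based on the hitting time}
\label{sec:hit}

To discard a bad model, one need not estimate its risk; it is enough to see it fail. Accordingly, we now assume only~\eqref{eq:hit}. Most observations may then be placed by an adversary, and all of those may fall in a single disagreement set. We bypass them by using Lemma~\ref{lem:fill} to select one well-behaved observation per window, with a different selection for each function of $\G_0$ (App.~\ref{app:hit}). The selection takes place only in the proof.

\begin{theorem}[Zero-error risk bound for dependent data]\label{thm:hit}
Let $\G$ be a class of real functions, $\gamma\geq0$, and $n\geq k\,\Thit(\epsilon)$ for an integer $k\geq1$. With probability at least $1-3\,\N_\infty(\gamma,\G,6k/\epsilon)^3e^{-k/7}$,
$$
\forall g\in\G,\qquad \mu\{g>12\gamma\}>2\epsilon\quad\Longrightarrow\quad\#\{i\leq n: g(Z_i)>0\}\geq k/4.
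$$
\end{theorem}

Taking $\gamma=0$ and $\G=\Lc$ gives the following.

\begin{corollary}\label{cor:hit}
Consider the zero-one loss and $\epsilon\leq1/2$. If
\begin{equation}\label{eq:nhit}
n\geq C\,\Thit(\epsilon)\Big(d_{VC}\log\frac1\epsilon+\log\frac1\delta\Big),
\end{equation}
then, with probability at least $1-\delta$, every $f\in\F$ with $\hat L_n(f)=0$ satisfies $L(f)\leq2\epsilon$.
\end{corollary}

For every sequence, $\Thit(\epsilon)$ observations are necessary. Indeed, if $n<\Thit(\epsilon)$, then after some past a single loss $\I{A}$ of risk above $\epsilon$ vanishes on the next $n$ observations with probability above $1/4$. The product in~\eqref{eq:nhit} is also optimal. Repeating each term of an i.i.d. sequence $r$ times gives $\Thit(\epsilon)=O(r/\epsilon)$ and multiplies by $r$ the i.i.d. sample complexity, whose order is $\frac1\epsilon(d_{VC}\log\frac1\epsilon+\log\frac1\delta)$ for $d_{VC}\geq2$ and small $\epsilon$ \citep{Blumer89,Komlos92}.

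\begin{example}[A sweeping sensor]\label{ex:sweep}
Divide the circle into $r$ equal arcs. At each step, a sensor advances to the next arc with probability $1/2$, and it records a uniform point of its current arc. This Markov chain has a mixing time of order $r^2$, so subsampling at that scale needs about $r^2/\epsilon$ observations per unit of dimension. However, one lap misses a set $A$ with probability at most $\prod_{\text{arcs }I}(1-r\mu(A\cap I))\leq e^{-r\mu(A)}$. Hence $\Thit(\epsilon)=O(r+1/\epsilon)$. This estimate, and thus Corollary~\ref{cor:hit}, survives if an adversary who sees the past inserts an arbitrary observation after each step.
\end{example}

\section{Application to scenario-based optimization}
\label{sec:scenario}

Given scenarios $X_1,\dots,X_n$ in a standard Borel space $\X$ and a set $\Theta\subset\R^d$, consider the random program
\begin{equation}\label{eq:prog}
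\hat\theta_n=\argmin_{\theta\in\Theta}J(\theta)\quad\text{s.t.}\quad f(X_i,\theta)\leq0,\quad i=1,\dots,n,
\end{equation}
and the probability of violation $V(\theta)=\mu\{x:f(x,\theta)>0\}$.

If the violation sets have finite VC-dimension, Corollary~\ref{cor:hit} shows that all feasible points satisfy $V\leq2\epsilon$ with confidence $1-\delta$ under~\eqref{eq:nhit}, for arbitrary dependent scenarios. If the constraints are enforced with a margin $12\gamma$, Theorem~\ref{thm:hit} applies to the functions $f(\cdot,\theta)+12\gamma$.

We now turn to \emph{convex programs}, in the setting of \citet{Campi08}. The cost $J$ is linear, and $\Theta$ and the constraint sets are closed and convex. Every finite set of constraints leaves a feasible set with nonempty interior and a unique minimizer, which is measurable. For i.i.d. scenarios, these authors proved that
\begin{equation}\label{eq:CG}
P\{V(\hat\theta_n)>\epsilon\}\leq B_d(n,\epsilon):=\sum_{i=0}^{d-1}\binom ni\epsilon^i(1-\epsilon)^{n-i},
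\end{equation}
with equality for some programs.

Every sample has a \emph{basis}, that is, at most $d$ scenarios such that all subsamples containing them have the solution $\hat\theta_n$. To see this, note that $\{\theta\in\Theta:J(\theta)<J(\hat\theta_n)\}$ and the $n$ constraint sets have no common point. By Helly's theorem, at most $d+1$ of these sets already have none, and the first set must be among them. The others force the optimal value, and uniqueness forces the solution.

\subsection{Sample complexity of convex programs along a Markov chain}
\label{sec:markov}

The next lemma combines the block omission of \citet{Bousquet20} with the random sampling of \citet{Clarkson89}.

\begin{lemma}\label{lem:omit}
Split a sample into possibly random blocks $B_0,\dots,B_m$. For $S\subset\{1,\dots,m\}$, let $\hat\theta_{-S}$ be the solution computed without the blocks indexed by $S$. Suppose that, for every $S$,
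$$
P\{V(\hat\theta_{-S})>\epsilon\text{ and }\hat\theta_{-S}\text{ satisfies all the omitted constraints}\}\leq q^{|S|}.
$$
Then the full solution satisfies $P\{V(\hat\theta)>\epsilon\}\leq\rho^{-d}(\rho+(1-\rho)q)^m$ for all $\rho\in(0,1]$.
\end{lemma}
\begin{proof}
Put each index in $S$ independently with probability $1-\rho$. Given the sample, no scenario of its basis is omitted with probability at least $\rho^d$, and then $\hat\theta_{-S}=\hat\theta$. Hence $\rho^dP\{V(\hat\theta)>\epsilon\}\leq\E q^{|S|}=(\rho+(1-\rho)q)^m$.
\end{proof}

The hypothesis holds for any sequence whose blocks hit each set of measure above $\epsilon$ with probability at least $1-q$ given both the past \emph{and the future}. For a Markov chain, Lemma~\ref{lem:fill} lets us end each block at a state that reveals little about it, so that conditioning on the past is enough (App.~\ref{app:markov}).

\begin{theorem}[Convex programs along a Markov chain]\label{thm:markov}
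Let $(X_i)_{i\geq0}$ be a time-homogeneous Markov chain, $\mu$ any probability measure on $\X$, and $\epsilon\leq1/4$. Suppose that~\eqref{eq:hit} holds with the integer $T$ from every initial state. Then, for every convex program in dimension $d$ and every $n$,
\begin{equation}\label{eq:markov}
\sum_{N\geq n}P\{V(\hat\theta_N)>\epsilon\}\leq8T\,2^d\,(3/4)^{\lfloor n/2T\rfloor}.
\end{equation}
In particular, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $n\geq T(5d+7\log\frac1\delta+2)$ and $N$ is drawn uniformly from $\{n,\dots,n+8T-1\}$, independently of the chain, then $V(\hat\theta_N)\leq\epsilon$.
\item[(b)] If $n\geq T(5d+7\log\frac{8T}\delta+2)$, then $V(\hat\theta_N)\leq\epsilon$ for all $N\geq n$.
\end{enumerate}
\end{theorem}

For every chain, the one-dimensional programs
\begin{equation}\label{eq:dimone}
\min_{\theta\in[0,2]}\theta\quad\text{s.t.}\quad\theta\geq\I{A}(X_i),\quad i=1,\dots,n,
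\end{equation}
show that the smallest admissible $T$ is a lower bound on the horizon needed for confidence $3/4$ from every initial state. Dimension $d$ thus costs at most $O(d+\log\frac1\delta)$ times as much as dimension one. This factor cannot be reduced: hold each i.i.d. draw for $r$ steps, with a counter added to the state, and use the equality case of~\eqref{eq:CG}. For the chain of Example~\ref{ex:sweep}, the bound is $O((r+1/\epsilon)(d+\log\frac1\delta))$, against order $(r^2/\epsilon)(d+\log\frac1\delta)$ for subsampling at the mixing time.

The proof uses convexity only through the existence of a basis. It therefore covers every consistent learning rule with bases of size $d$, such as the hard-margin support vector machine in $\R^{d-1}$ on separable data.

\subsection{Binomial tail bound for mixing scenarios}
\label{sec:beta}

Let $(X_i)$ now be stationary with marginal $\mu$, and not necessarily Markov. Let $\beta(g)$ be the total variation distance between the joint law of $(X_i)_{i\leq0}$ and $(X_i)_{i\geq g}$ and the product of their laws. Define the unconditional hitting probability
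$$
h(q,\epsilon)=\inf_{\mu(A)>\epsilon}P\{X_i\in A\text{ for some }1\leq i\leq q\}.
$$
The next two results are proved in App.~\ref{app:beta}. They concern the solution computed from \emph{all} the scenarios.

\begin{theorem}\label{thm:beta}
For positive integers $q,g$ with $dg<q$ and $m=\lfloor n/(q+g)\rfloor-1\geq d$, every convex program in dimension $d$ satisfies
$$
P\{V(\hat\theta_n)>\epsilon\}\leq\frac{B_d\big(m,h(q,\epsilon)\big)+(m+2)\beta(g)}{1-dg/q}.
$$
\end{theorem}

Write $p_n(d,\epsilon)$ for the supremum of $P\{V(\hat\theta_n)>\epsilon\}$ over all convex programs in dimension $d$.

\begin{corollary}\label{cor:beta}
Assume that $\beta(g)\to0$, at any rate, and let $\vartheta>0$. The bound
\begin{equation}\label{eq:gamma}
\forall t>0,\qquad\limsup_{n\to\infty}p_n(d,t/n)\leq e^{-\vartheta t}\sum_{i=0}^{d-1}\frac{(\vartheta t)^i}{i!}
\end{equation}
holds for all $d$ if and only if it holds for $d=1$, and if and only if
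\begin{equation}\label{eq:index}
\liminf_{s\downarrow0}\ \liminf_{q\to\infty}\ h(q,s/q)/s\geq\vartheta.
\end{equation}
\end{corollary}

For $\vartheta=1$, the right-hand side of~\eqref{eq:gamma} is exactly the limit of~\eqref{eq:CG}. In general, $\vartheta$ is a worst-case version of the extremal index of \citet{Leadbetter83}. So the asymptotic price of dependence comes from the clustering of rare events and not from slow mixing.

\begin{example}[Linear systems]
Let $X_{i+1}=MX_i+\nu_i$ be stationary, with $M$ stable and nondegenerate i.i.d. Gaussian noise. Then $\beta(g)\to0$, and the maximal correlation of $X_0$ and $X_j$ is at most $r^j$ for some $r<1$. If $\mu(A)=\epsilon$, this bound and Gaussian hypercontractivity give $P\{X_0\in A,X_j\in A\}\leq\min\{\epsilon^2+r^j\epsilon,\ \epsilon^{2/(1+r)}\}$. By Bonferroni's inequality,
$$
h(q,\epsilon)\geq q\epsilon\Big(1-q\epsilon-\sum_{j\geq1}\min\{r^j,\epsilon^{(1-r)/(1+r)}\}\Big).
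$$
Hence~\eqref{eq:index} holds with $\vartheta=1$. However slow the system is, one trajectory asymptotically earns the same guarantee as independent scenarios.
\end{example}

\subsection{When convex programs fail}
\label{sec:fail}

Our negative results all come from one construction in the plane.

\begin{lemma}\label{lem:plane}
Give each scenario a measurable label in $\{1,\dots,r\}$, and attach to each label $j$ an arbitrary set of labels $H_j$. There is a convex program in dimension two with the following property. If the largest label in the sample is $j$ and no label in the sample belongs to $H_j$, then the solution violates every scenario whose label is in $H_j$.
\end{lemma}
\begin{proof}
Set $H_{r+1}=\emptyset$, and let $g_c$ interpolate linearly the values $g_c(j)=j^2+\I{c\in H_j}$, $j=1,\dots,r+1$. Its first differences are positive and its second differences are nonnegative, so $g_c$ is increasing and convex. Minimize $w$ over $\{(u,w):1\leq u\leq r+1,\ w\geq u\}$, where a scenario of label $c$ imposes $u\geq c$ and $w\geq g_c(u)$. Under the stated condition, the solution is $(j,j^2)$, and $g_c(j)>j^2$ for $c\in H_j$.\end{proof}

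This yields a zero-one law (App.~\ref{app:zeroone}).

\begin{theorem}\label{thm:zeroone}
Let $(X_i)$ be a stationary ergodic Markov chain with marginal $\mu$.
\begin{enumerate}
\item[(a)] If the law of $(X_0,X_k)$ is not singular with respect to $\mu\otimes\mu$ for some $k\geq1$, then $p_n(d,\epsilon)\to0$ for all $d$ and $\epsilon>0$.
\item[(b)] Otherwise, $p_n(2,\epsilon)=1$ for all $n$ and $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

Case (b) includes every ergodic noise-free system that switches at random among finitely many maps and has a nonatomic invariant law, since $X_k$ then takes finitely many values given $X_0$. For such systems, a guarantee from a single trajectory must use more than convexity and the dimension.

The same lemma shows that neither the Markov property nor the random horizon can be dropped from Theorem~\ref{thm:markov}(a).

\begin{example}[Without the Markov property]
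Let $\mu$ be uniform on $\{1,\dots,r\}$, and draw $X_i$ independently from $\mu$ when $i$ is odd or $i>r$. At even times $i\leq r$, emit a label larger than all the previous ones and than $r$, which encodes the past draws. Then $\Thit(\epsilon)=O(1/\epsilon)$. Attach to each such label the set of values not yet drawn. The program of Lemma~\ref{lem:plane} has $V(\hat\theta_n)\geq1-n/r$ at every even horizon $n\leq r$.
\end{example}

\begin{example}[With a deterministic horizon]
Let $K\geq2$ and $p=K^{4K+2}$. A chain repeatedly draws $c$ uniformly from $\{1,\dots,4K\}$ and runs through the cycle of states $(c,1),\dots,(c,p+K^c)$. Let $\mu$ be its uniform invariant law, under which each cycle has measure at most $1/(2K)$. A set of measure above $1/4$ meets at least one eighth of the cycles. As $(7/8)^{11}<1/4$, we have $\Thit(1/4)\leq24p$.

Start at the end of a cycle and stop at $n=Kp$. The last state is $(c_K,p-\sum_{j<K}K^{c_j})$, and expanding the sum in base $K$ reveals which cycles were visited. Attach to this state the unvisited cycles, whose measure is at least $1/2$, and order the states lexicographically. The last state is the largest whenever $c_K>\max_{j<K}c_j$, which has probability at least $\frac1K-\frac1{4K}$. Thus $P\{V(\hat\theta_n)\geq1/2\}\geq3/(4K)$, although $n\geq K\,\Thit(1/4)/24$.
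\end{example}

\section{Conclusions}

For guarantees that hold whatever the past, dependence enters uniform risk bounds only through the behavior of single events, and the classical capacity measures remain the relevant ones. Convex programs obey the same principle along Markov chains and, asymptotically with the exact constant, along $\beta$-mixing sequences. They do not obey it in general.

Several questions remain. We do not know whether the accuracy $118\,\epsilon$ of Theorem~\ref{thm:est} can be brought close to $\epsilon$, or whether a particular learner can avoid the logarithm in~\eqref{eq:nhit}, as is possible with independent data. An analogue of Theorem~\ref{thm:zeroone} for non-Markov sequences is also missing.

\appendix

\section{Proof of Lemma~\ref{lem:ghost}}
\label{app:ghost}

Enumerate $\G$, and add each function to $\G_0$ unless it is close to one already chosen. Two chosen functions cannot be within $\gamma$ of the same vector on the ghost sample, so $|\G_0|\leq\N$.

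Next, draw $m+j$ i.i.d. points with law $\mu$ and an independent uniform set $I$ of $j$ indices. Use the points outside $I$ as the ghost sample. Then $\E\mu^{\otimes j}(\chi)$ is the probability that the points in $I$ lie in a common disagreement set. Condition on the $m+j$ points, and fix a $\gamma$-cover of $\G$ on them with at most $\N$ vectors. Suppose that $|g-g'|\leq2\gamma$ outside $I$ and $|g-g'|>6\gamma$ on $I$. If $v$ and $v'$ approximate $g$ and $g'$, then $I=\{i:|v_i-v_i'|>4\gamma\}$. So at most $\N^2$ of the $\binom{m+j}{j}\geq m^j/j!$ possible sets $I$ qualify, which proves the first bound in~\eqref{eq:ghost}. The second follows from Markov's inequality, since $\sup_{\Delta\in\D}\mu(\Delta)^k\leq\mu^{\otimes k}(\chi)$.

\section{Proof of Lemma~\ref{lem:fill}}
\label{app:fill}

Let $r_0=\lambda$. For $t=1,\dots,T$, define the measures
$$
a_t=P\{\sigma\geq t,\ W_t\in\cdot\,\},\qquad s_t=a_t\wedge r_{t-1},\qquad r_t=r_{t-1}-s_t,
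$$
and, on $\{\sigma\geq t\}$, stop at time $t$ with probability $\frac{ds_t}{da_t}(W_t)$, using an independent coin. The law of the stopped point is $\sum_ts_t=\lambda-r_T\leq\lambda$. On a standard Borel space, these densities can be chosen jointly measurable in any parameter.

The measures $a_t-s_t$ and $r_t$ are mutually singular, and $r_T\leq r_t$. Hence some set $U$ carries $r_T$ and is null for every $a_t-s_t=P\{\sigma>t,W_t\in\cdot\,\}$. On $\{\sigma=\infty\}$, the sequence therefore misses $U$ almost surely.

Suppose that $P\{\sigma=\infty\}>1/4$. Then
$$
K\mu(U)\geq r_T(U)=\lambda(\Z)-P\{\sigma<\infty\}>K\epsilon.
$$
By hypothesis, $U$ is then missed with probability at most $1/4$, a contradiction.

\section{Proof of Theorem~\ref{thm:est}}
\label{app:est}

Put $D=\epsilon T\geq1$ and $\bar\mu=\frac1n\sum_{i\leq n}\mu_i$. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_k$ of length at most $T$. Let $\Lambda=T$ for a fixed target and $\Lambda=kT$ otherwise, so that $\sum_{i\in I_b}\mu_i\leq\Lambda\bar\mu$ for all $b$. Apply Lemma~\ref{lem:ghost} with the law $\bar\mu$, $\G=\Lc$, $\gamma=\epsilon$ and $m=\lceil k\Lambda/D\rceil$. In the two cases, $m+k$ is at most $3k/\epsilon$ and $3k^2/\epsilon$ respectively.

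\paragraph{One function}
Fix $g$ with values in $[0,1]$, and drop it from the notation. We cut each interval into pieces. A piece begun after time $t$ ends at the first time $\sigma$ with $|S_{t,\sigma}|\geq4D$, in which case we call it a \emph{crossing}. Failing that, it ends at the last time $u$ of the interval. On a crossing, \eqref{eq:est} gives
$$
\E[\,|S_{t,u}|\mid\A_\sigma]\geq4D-\E[\,|S_{\sigma,u}|\mid\A_\sigma]\geq3D.
$$
Since $\E[\,|S_{t,u}|\mid\A_t]\leq D$, each piece is a crossing with conditional probability at most $1/3$.

Let $U$ count the crossings and $U'\leq k$ the other pieces. As $2\cdot\frac13+\frac12\cdot\frac23=1$, successive conditioning gives $\E2^{U-U'}\leq1$, so that $P\{U\geq3k\}\leq4^{-k}$. A crossing contributes at most $4D+1\leq5D$ to the sum, and any other piece at most $4D$. Thus
\begin{equation}\label{eq:single}
P\{|S_{0,n}(g)|>19Dk\}\leq4^{-k}.
\end{equation}

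\paragraph{The disagreement sets}
Let $M=\max_{\Delta\in\D}\#\{i\leq n:Z_i\in\Delta\}$. Then
$$
\binom Mk\leq\sum_{t_1<\dots<t_k}\chi(Z_{t_1},\dots,Z_{t_k}).
$$
We estimate this sum in the manner of Kac's moment formula, with the ghost sample held fixed. For a bounded function $h\geq0$ determined by $\A_t$, condition~\eqref{eq:est} gives
\begin{equation}\label{eq:onestep}
\E\Big[\sum_{s\in I_b,\ s>t}h(Z_s)\ \Big|\ \A_t\Big]\leq\Lambda\bar\mu(h)+D\sup h.
\end{equation}
If $I_b$ starts later than $t+1$, this follows by conditioning first on the time just before $I_b$.

Fix $b_1\leq\dots\leq b_k$. For a finite list $y$ of points, define $\Phi_0(y)=\chi(y)$ and
$$
\Phi_i(y)=\E\sum_{\substack{t_1<\dots<t_i\\ t_1\in I_{b_1},\dots,t_i\in I_{b_i}}}\chi(Z_{t_1},\dots,Z_{t_i},y).
$$
Apply~\eqref{eq:onestep} at time $t_{i-1}$, with $t_0=0$, to $h(z)=\chi(Z_{t_1},\dots,Z_{t_{i-1}},z,y)$. Since $\sup h\leq\chi(Z_{t_1},\dots,Z_{t_{i-1}},y)$, we obtain
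$$
\Phi_i(y)\leq\Lambda\int\Phi_{i-1}(z,y)\,\bar\mu(dz)+D\,\Phi_{i-1}(y).
$$
By induction, $\Phi_k(\emptyset)\leq\sum_{j=0}^k\binom kj\Lambda^jD^{k-j}\bar\mu^{\otimes j}(\chi)$.

Now average over the ghost sample. By~\eqref{eq:ghost} and $\Lambda k/m\leq D$, this expression has mean at most $\N^2(2D)^k$. There are $\binom{2k-1}{k}\leq4^k$ choices of $b_1\leq\dots\leq b_k$, so $\E\binom Mk\leq\N^2(8D)^k$. As $\binom Mk\geq(M/k)^k$ for $M\geq k$,
\begin{equation}\label{eq:M}
P\{M>32Dk\}\leq\N^24^{-k}.
\end{equation}

\paragraph{Conclusion}
Use~\eqref{eq:single} for each function of $\G_0$, together with~\eqref{eq:M} and the second bound of~\eqref{eq:ghost} for $u=4\epsilon$. The exceptional events have total probability at most $3\N^24^{-k}$. Outside them, let $g\in\Lc$ be close to $g_0\in\G_0$, with disagreement set $\Delta$. Since $|g-g_0|\leq6\epsilon+\I{\Delta}$,
$$
|S_{0,n}(g)|\leq|S_{0,n}(g_0)|+12\epsilon n+M+n\bar\mu(\Delta)\leq51Dk+16\epsilon n\leq118\,\epsilon n,
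$$
where we used $kT\leq2n$.

\section{Proof of Theorem~\ref{thm:hit}}
\label{app:hit}

Let $\N=\N_\infty(\gamma,\G,6k/\epsilon)$, and apply Lemma~\ref{lem:ghost} with $m=\lceil4k/\epsilon\rceil$. Except with probability $\N^22^{-k}$, all disagreement sets have measure at most $\epsilon/2$.

Fix the ghost sample and a function $g_0\in\G_0$ such that $A_0=\{g_0>6\gamma\}$ has measure at least $3\epsilon/2$. In each of $k$ consecutive windows of length $\Thit(\epsilon)$, apply Lemma~\ref{lem:fill} conditionally on the past, with
$$
K=2/\epsilon,\qquad\lambda=K\mu(\,\cdot\cap A_0).
$$
This is allowed because $\lambda(\Z)\geq3>K\epsilon+3/4$. Given the past and the earlier coins, a window fails to select a point with probability at most $1/4$. Its selected point lies in $A_0$ and has conditional law at most $K\mu$. We bound two bad events.

First, if $F$ is the number of failed windows, then $\E3^F\leq(3/2)^k$. Hence $P\{F\geq k/2\}\leq(\sqrt3/2)^k\leq e^{-k/7}$.

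Second, let $j=\lceil k/4\rceil$. By successive conditioning, the points selected in any $j$ given windows have joint law at most $(K\mu)^{\otimes j}$. So the probability that some $j$ selected points share a disagreement set is at most $\binom kjK^j\mu^{\otimes j}(\chi)$. By~\eqref{eq:ghost}, the mean of this bound over the ghost sample is at most $\N^2(Kk/m)^j\leq\N^22^{-k/4}$.

After a union bound over $g_0$, all the exceptional events have total probability at most
$$
\N^22^{-k}+\N e^{-k/7}+\N^32^{-k/4}\leq3\N^3e^{-k/7}.
$$
Outside them, take $g$ with $\mu\{g>12\gamma\}>2\epsilon$, a function $g_0\in\G_0$ close to it, and their disagreement set $\Delta$. Since $\{g>12\gamma\}\subset A_0\cup\Delta$, we have $\mu(A_0)\geq3\epsilon/2$. More than $k/2$ observations were thus selected in $A_0$, and fewer than $k/4$ of them lie in $\Delta$. As $g>0$ on $A_0\setminus\Delta$, the theorem follows.

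\section{Proof of Theorem~\ref{thm:markov}}
\label{app:markov}

\paragraph{The blocks}
Let $y_0=X_0$. Block $j$ starts just after the state $y_{j-1}$. Its first $T$ states form its \emph{probe}. From the last state of the probe, we apply Lemma~\ref{lem:fill} to the next $T$ states with $K=1$ and $\lambda=\mu$, which is allowed since $\epsilon\leq1/4$. If the rule stops, the block ends there and is called \emph{successful}. Otherwise, it ends after these $T$ states. Each block has length at most $2T$.

Let $y_j$ be the last state of block $j$, and let the \emph{checkpoint} $Y_j$ consist of $y_j$ and the indicator of success. It does not record the length of the block. By the strong Markov property and homogeneity, the law of block $j$ and $Y_j$ given the past depends only on $y_{j-1}$. Write $Q(y,dY)$ for the law of the next checkpoint, and $P(\,\cdot\mid y,Y)$ for the law of the block given that checkpoint. Conditionally on $y_0,Y_1,\dots,Y_m$, the first $m$ blocks are independent with laws $P(\,\cdot\mid y_{j-1},Y_j)$, and they are independent of the rest of the trajectory.

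\paragraph{Conditioning on the future}
Define
$$
q(y,Y)=\sup_{\mu(A)>\epsilon}P\{\text{the probe misses }A\mid y,Y\}.
$$
By approximation, the supremum can be restricted to a fixed countable algebra. We claim that
\begin{equation}\label{eq:q}
\int q(y,Y)\,Q(y,dY)\leq\frac12\qquad\text{for every }y.
\end{equation}
Unsuccessful blocks contribute at most $1/4$. For successful ones, the law of the final state given the probe is at most $\mu$. So, for every $A$ with $\mu(A)>\epsilon$,
$$
P_y\{\text{the probe misses }A,\ \text{success},\ y_1\in\cdot\,\}\leq\mu/4.
$$
In other words, on successful checkpoints, the measure $P\{\text{the probe misses }A\mid y,Y\}\,Q(y,dY)$ has density at most $1/4$ with respect to $\mu$. This bound is preserved by a countable supremum over $A$. Successful blocks thus also contribute at most $1/4$, which proves~\eqref{eq:q}.

\paragraph{Omitting blocks}
Fix $m\geq0$ and $0\leq i<2T$. Consider the sample made of the first $m$ blocks and the next $i$ states, the latter forming $B_0$. For $S\subset\{1,\dots,m\}$, condition on $y_0,Y_1,\dots,Y_m$ and on all the blocks not indexed by $S$. This fixes $\hat\theta_{-S}$ and its violation set. If that set has measure above $\epsilon$, the omitted probes all miss it with conditional probability at most $\prod_{j\in S}q(y_{j-1},Y_j)$. By~\eqref{eq:q} and the Markov property of the checkpoints, this product has mean at most $2^{-|S|}$. Lemma~\ref{lem:omit} with $q=\rho=1/2$ now shows that the solution for this sample has $V>\epsilon$ with probability at most $2^d(3/4)^m$.

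On any trajectory, distinct horizons $N\geq n$ correspond to distinct pairs $(m,i)$ with $m\geq\lfloor n/2T\rfloor$ and $0\leq i<2T$. The expected number of such horizons with $V(\hat\theta_N)>\epsilon$ is therefore at most
$$
2T\sum_{m\geq\lfloor n/2T\rfloor}2^d(3/4)^m,
$$
which is~\eqref{eq:markov}. Statements (a) and (b) follow by averaging and by a union bound, since $(3/4)^{5/2}\leq1/2$ and $(3/4)^{7/2}\leq1/e$.

\section{Proofs of Theorem~\ref{thm:beta} and Corollary~\ref{cor:beta}}
\label{app:beta}

Draw an independent uniform shift $u\in\{0,\dots,q+g-1\}$, and delete the scenarios $X_i$ for which $(i+u)\bmod(q+g)<g$. Let $\tilde\theta$ be the resulting solution. Each scenario is deleted with probability at most $g/q$. Given the sample, its basis thus survives with probability at least $1-dg/q$, so that
$$
(1-dg/q)\,P\{V(\hat\theta_n)>\epsilon\}\leq P\{V(\tilde\theta)>\epsilon\}.
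$$

For each shift, the remaining scenarios form at most $m+3$ runs, at least $m$ of which have length $q$. Separating the runs one at a time, as in \citet{Yu94}, shows that their joint law is within $(m+2)\beta(g)$ of the product of their laws. Under the product law, single out $m$ full runs, condition on the others, and absorb the latter into $\Theta$. Each of the $m$ runs defines one convex constraint, and these constraints are i.i.d. If $V(\theta)>\epsilon$, a fresh run violates $\theta$ with probability at least $h(q,\epsilon)$. Applying~\eqref{eq:CG} at thresholds increasing to $h(q,\epsilon)$ bounds the probability of $V(\tilde\theta)>\epsilon$ by $B_d(m,h(q,\epsilon))$. This proves the theorem.

For the corollary, assume~\eqref{eq:index}. Fix an integer $M\geq d+2$, and take $q=\lceil n/M\rceil$ and $g=\lfloor\sqrt n\rfloor$. For large $n$, we have $m=M-2$ and $h(q,t/n)\geq h(q,t/(Mq))$. Hence
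$$
\limsup_{n\to\infty}p_n(d,t/n)\leq B_d(M-2,h_M),\qquad h_M=\liminf_{q\to\infty}h\big(q,t/(Mq)\big).
$$
Since $\liminf_M Mh_M\geq\vartheta t$, the Poisson limit of the binomial law gives~\eqref{eq:gamma} for every $d$. Conversely, if~\eqref{eq:gamma} holds for $d=1$, the programs~\eqref{eq:dimone} give $\liminf_qh(q,s/q)\geq1-e^{-\vartheta s}$, which implies~\eqref{eq:index}.

\section{Proof of Theorem~\ref{thm:zeroone}}
\label{app:zeroone}

(a) For a stationary Markov chain, $\beta(k)$ is the total variation distance between the law of $(X_0,X_k)$ and $\mu\otimes\mu$. So $\beta(k)<1$ for some $k$. We use the following theorem of \citet{Berbee79}; see also \citet[Sect.~4]{Bradley05}. For a stationary ergodic sequence with $\beta(k)<1$ for some $k$, there are an integer $p$ and a partition of the probability space into $p$ events such that, given any of them, the consecutive $p$-tuples form a stationary $\beta$-mixing sequence. Condition on one of these events. By the ergodic theorem, the average of the $p$ marginals of a tuple is $\mu$.

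Split $\{1,\dots,n\}$ into $d+1$ intervals of nearly equal length. One of them contains no scenario of the basis. It thus suffices to bound, for each interval, the probability that its scenarios miss a set $A$ with $\mu(A)>\epsilon$ determined by the scenarios outside it. Consider the whole tuples in the middle third of the interval. Up to $o(1)$ in total variation, they are independent of the outside. The frequency of any fixed set $A$ among them has mean $\mu(A)$, and its variance is $o(1)$ uniformly in $A$, because the covariances are bounded by the mixing coefficients. By Chebyshev's inequality, the probability tends to zero uniformly over all programs.

(b) If $\mu$ had an atom $a$, recurrence would give $P\{X_0=X_k=a\}>0$ for some $k\geq1$, contradicting singularity. So the diagonal is null for $\mu\otimes\mu$. The sum $\nu$ of the laws of $(X_i,X_j)$ over $1\leq i,j\leq n$ is therefore singular with respect to $\mu\otimes\mu$.

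Let $\eta>0$. Approximating a set that separates these measures by a finite union of rectangles, we find a finite partition of $\X$ and a union $R$ of products of its cells such that
$$
(\mu\otimes\mu)(R)\leq\eta,\qquad\nu(R^c)\leq\eta.
$$
Label each scenario by its cell, and let $H_j$ be the set of cells $c$ such that $j\times c$ is not contained in $R$. With probability at least $1-\eta$, all pairs of scenarios lie in $R$, so that the condition of Lemma~\ref{lem:plane} holds. By Markov's inequality, the probability that some label $j$ of the sample has $\mu(H_j)\leq\epsilon$ is at most $n\eta/(1-\epsilon)$. Hence $p_n(2,\epsilon)\geq1-\eta-n\eta/(1-\epsilon)$, and we let $\eta\to0$.

\end{document}
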